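\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\sgn}{\operatorname{sign}}

\title{A tight memory--query tradeoff for quantum convex feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory a quantum computer needs to find a point in a convex set $K\subseteq\R^n$ given by a separation oracle. Suppose $K$ lies in a known ball of radius $R$ and contains an unknown ball of radius $R/\kappa$. Classically, gradient descent uses $\mathcal O(\kappa^2)$ queries and $\Ot(n)$ bits, and cutting-plane methods use $\Ot(n)$ queries and $\Ot(n^2)$ bits. We prove that every quantum algorithm with $T$ queries and $S$ qubits satisfies
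\[
ST=\Omt\big(\min\{n\kappa^2,\,n^3\}\big),
\]
which is optimal up to logarithmic factors for all $n$ and $\kappa$. In particular, for $\kappa\ge n$, near-linear query complexity requires $\Omt(n^2)$ qubits, and near-linear memory requires $\Omt(n^2)$ queries. The bound also holds for the memory summed over all queries, and the hard instances are linear programs with $2n$ constraints and a fixed deterministic oracle.
\end{abstract}

\section{Introduction}

Convex optimization with oracles is one of the few areas of continuous optimization where quantum and classical computers can be compared unconditionally. Van Apeldoorn, Gily\'en, Gribling, and de Wolf~\cite{AGGW} and Chakrabarti, Childs, Li, and Wu~\cite{CCLW} showed that $\Ot(n)$ quantum membership queries suffice to optimize over an $n$-dimensional convex set with a known interior point.\footnote{The tilde hides factors polylogarithmic in the dimension and in the geometric and accuracy parameters.} This was recently shown to be essentially optimal~\cite{ACF,Chi}. When no interior point is known, one has to find one using separation queries. For this \emph{feasibility problem}, \cite{AGGW} proved an $\Omega(n)$ quantum lower bound, matching classical cutting-plane methods~\cite{Vai,LSW} up to logarithmic factors.

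The number of queries is only part of the cost. A cutting-plane method keeps about $n$ hyperplanes, and hence about $n^2$ numbers, in memory. The relaxation method~\cite{Agm,MS}, which is gradient descent for feasibility, keeps a single point. It uses $\mathcal O(\kappa^2)$ queries, where $\kappa$ is the ratio between the outer and inner radius of the set. A quantum computer might conceivably combine the two advantages. It can hold a superposition over all the hyperplanes, or over the whole region they bound, in $\Ot(n)$ qubits. To our knowledge, no previous result excludes an algorithm with $\Ot(n)$ queries and $\Ot(n)$ qubits.

Our main result (Theorem~\ref{thm:main}) excludes this and determines the optimal product of the two resources. If a quantum algorithm for feasibility holds $S_j$ qubits at its $j$th query, counting classical bits as qubits, then
\[
\sum_j S_j=\Omega\left(\min\left\{\frac{n\kappa^2}{\log^3 n},\ \frac{n^3}{\log^4 n}\right\}\right).
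\]
Thus the better of the two classical methods is optimal in this measure, even among quantum algorithms; see Table~\ref{tab}. For example, let $\kappa\ge n$ and $\alpha\in[0,1]$. Then an algorithm with $n^{2-\alpha}$ qubits needs $\Omt(n^{1+\alpha})$ queries. The same bound holds for implementing an optimization oracle, and even a validity oracle, whose output is one bit (Section~\ref{sec:cons}). We emphasize that all of this concerns the setting \emph{without} a known interior point.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & Queries $T$ & Memory $S$ & Product $ST$\\
\hline
Relaxation method & $\kappa^2$ & $n$ & $n\kappa^2$\\
Cutting planes & $n$ & $n^2$ & $n^3$\\
Quantum lower bound from~\cite{AGGW} & $\min\{\kappa^2,n\}$ & $n$ & $\min\{n\kappa^2,n^2\}$\\
Quantum lower bound, this paper & & & $\boldsymbol{\min\{n\kappa^2,n^3\}}$\\
\hline
\end{tabular}
\caption{The cost of finding a point in a convex set with separation queries, ignoring logarithmic factors.}
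\label{tab}
\end{table}

The proof starts from the first-difference queries of~\cite{AGGW}, which force an algorithm to uncover a hidden string $s$ from left to right. We add variables $z$ that must equal a fixed multiple of $Ay$, where $y$ is the algorithm's guess for $s$ and $A$ is a random matrix. The oracle discloses the next piece of $s$ only if the query nearly satisfies these equations. Each new piece of $s$ therefore calls for a new product with $A$. We show that an algorithm with $S$ qubits has to read $A$ again after roughly $S/n$ such products.

There are two obstacles to showing this for quantum algorithms. First, an oracle that checks all equations at once resembles search with wildcards, for which there is a quadratic quantum speed-up~\cite{AM}. Our oracle checks only $\mathcal O(\log n)$ equations, selected by a random function of the query. A short computation then has low degree in the rows of~$A$. Second, the products with $A$ are never output. They only occur inside queries, possibly in superposition, and measuring them would disturb the algorithm. We instead expand the computation as a sum over the values of $y$ at the moments of progress. This sum has exponentially many terms. We give $z$ a logarithmic factor more coordinates than $y$, and a decoupling inequality (Section~\ref{sec:products}) then makes each term small enough to pay for their number.

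\paragraph{Related work.}
The classical study of memory in convex optimization was proposed by Woodworth and Srebro~\cite{WS}. Marsden, Sharan, Sidford, and Valiant~\cite{MSSV} proved the first tradeoff. The idea of guarding a sequential problem by a large random system of linear equations is theirs. Stronger tradeoffs for convex minimization appear in~\cite{BZJ,CP,MNS}. Closest to our result is the theorem of Blanchard, Zhang, and Jaillet~\cite{BZJ} that \emph{deterministic} feasibility algorithms with $n^{2-\alpha}$ bits need $\Omt(n^{1+\alpha})$ queries. We obtain this exponent for quantum algorithms, already at $\kappa=n$. As far as we know, it is new even for randomized algorithms with a fixed oracle. For large $\kappa$, Blanchard~\cite{Bla} and Yu and Blanchard~\cite{YB} prove much stronger classical lower bounds, in a model where the oracle may adapt to the history of queries.

Cutting a quantum computation into segments and paying a factor $2^S$ to remove the state at each cut goes back to Aaronson~\cite{Aar} and Klauck, \v{S}palek, and de Wolf~\cite{KSW}. Beame, Kornerup, and Whitmeyer~\cite{BKW} applied this method to matrix problems, and Beame and Kornerup~\cite{BK} to cumulative memory. Those tradeoffs measure progress by the amount of output produced, so they need an output longer than the memory. Treating queries as outputs is familiar from memory-hard functions~\cite{AS}. Our expansion over the times of progress is similar in spirit to multi-round measure-and-reprogram~\cite{DFM}.

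\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The norm $\nrm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices, and $\nrm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm. A \emph{contraction} is an operator of norm at most~1. The Euclidean ball of radius $r$ around $x$ is $B(x,r)$.

\subsection{Oracles and algorithms}

\begin{definition}[Feasibility problem]
A \emph{separation oracle} for a convex set $K\subseteq\R^n$ is a function $O$ that, given $x$, either correctly asserts $x\in K$ or returns a unit vector $g$ with $\ip{g}{x'}\le\ip{g}{x}$ for all $x'\in K$. In the \emph{feasibility problem} with ratio $\kappa=R/r$, we are promised that $K\subseteq B(0,R)$ and that $K$ contains some ball of radius $r$. For every such $K$ and every separation oracle for it, we must output a point of $K$ with probability at least $2/3$.
\end{definition}

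Vectors are written with finitely many bits per coordinate, so there are finitely many possible queries. Our lower bound holds however many bits are used. A quantum query is the unitary $\ket{x,a}\mapsto\ket{x,a\oplus O(x)}$, which we also call $O$. It is its own inverse, and it is a special case of the relational oracles of~\cite{AGGW}.

A quantum algorithm alternates $T$ queries with arbitrary quantum channels that do not depend on the oracle. The channels may measure, discard and create qubits, and their complexity is unrestricted. We let $S_j$ be the number of qubits present at the $j$th query, \emph{including} all classical bits that are kept. The query itself occupies at least $n$ qubits, so $S_j\ge n$. The \emph{cumulative memory} is $\sum_jS_j$; it is at most $ST$ for $S=\max_jS_j$. In the proofs we replace each channel by an isometry into the workspace and a fresh environment that is never touched again.

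For small $\kappa$ we will use the following known bound.

\begin{theorem}[{\cite[Section~5.3]{AGGW}}]\label{thm:old}
Finding a point in a convex set $K\subseteq[-2,2]^n$ that contains an unknown axis-parallel cube of side $2/3$ requires $\Omega(n)$ quantum separation queries.
\end{theorem}

\subsection{Functions of few rows}

Let $A$ be a random matrix with independent rows $a_1,\dots,a_m$. A function of $A$ with values in a finite-dimensional Hilbert space has \emph{degree} at most $q$ if it is a finite sum of bounded functions, each depending on at most $q$ rows. For operator-valued functions we use the Hilbert--Schmidt norm. The degree of a product of operators is at most the sum of their degrees.

A function of low degree cannot be concentrated on an event that constrains all the rows.

\begin{lemma}\label{lem:degree}
Let $f$ have degree at most $q$. For $i\in[m]$, let $\mathcal E_i$ be an event of probability $\pi_i$ that depends only on $a_i$, and let $\mathcal E=\bigcap_i\mathcal E_i$. Then
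\[
\E\big[1_{\mathcal E}\nrm{f}^2\big]\le\Big(\sum_{|J|\le q}\ \prod_{i\notin J}\pi_i\Big)\,\E\nrm{f}^2 .
\]
\end{lemma}

\begin{proof}
The Efron--Stein decomposition~\cite{ES} gives $f=\sum_{|J|\le q}f_J$, where $f_J$ depends only on the rows in $J\subseteq[m]$ and $\sum_J\E\nrm{f_J}^2=\E\nrm f^2$. By independence, $\E[1_{\mathcal E}\nrm{f_J}^2]\le\prod_{i\notin J}\pi_i\cdot\E\nrm{f_J}^2$. Now apply the triangle inequality in $L^2$, followed by Cauchy--Schwarz over $J$.
\end{proof}

\section{Producing matrix-vector products from few rows}\label{sec:products}

From now on $n=d+m$ is larger than a sufficiently large absolute constant, and
\[
\delta:=2^{-31}.
\]
We write a query as $x=(y,z)\in\R^d\times\R^m$. The matrix $A\in\R^{m\times d}$ has independent standard Gaussian entries. In this section we show that a computation of low degree is very unlikely to hold, at various times, approximations of several independent products $Av$.

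\begin{definition}[Fitting]
For $v\in\R^d$ and $i\in[m]$, let $w_i(v):=\lfloor\ip{a_i}{v}/\delta\rfloor$ if this integer has absolute value at most $n^2$, and $w_i(v):=\infty$ otherwise. We say that $z\in\R^m$ \emph{fits} $v$ if
\[
\big|\sqrt m\,z_i/\delta-w_i(v)\big|\le5\qquad\text{for at least $m/2$ indices $i$.}
\]
Let $F(v)$ be the projector onto the queries $(y,z)$ for which $z$ fits $v$.
\end{definition}

The projector $F(v)$ depends on all rows of $A$, but only through the numbers $w_i(v)$. Lemma~\ref{lem:degree} will let us replace $A$ by an independent copy everywhere except in these numbers.

\begin{lemma}\label{lem:products}
Let $g\ge1$, and let $v_1,\dots,v_g\in\R^d$ be fixed vectors whose Gram matrix has determinant at least~$1$. Let $C_0,\dots,C_g$ be contractions depending on $A$, with degrees summing to at most $q:=\lfloor m/(4\log n)\rfloor$. Suppose the domain of $C_0$ has dimension $D$. Then
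\[
\E\,\big\lVert C_g\,F(v_g)\,C_{g-1}\cdots C_1\,F(v_1)\,C_0\big\rVert_{\HS}^2\le D\,2^{-4gm}.
\]
\end{lemma}

\begin{proof}
Let $W(A)$ be the $m\times g$ array with entries $w_i(v_j)$. Its rows are independent and identically distributed; call their distribution $\pi$. For a fixed array $w$, let $B_w(A)$ be the product in the statement, with the $j$th projector defined using the $j$th column of $w$ in place of the numbers $w_i(v_j)$. Then $B_w$ has degree at most $q$. Writing $w^i$ for the $i$th row of $w$, Lemma~\ref{lem:degree} bounds the expectation in the statement by
\begin{equation}\label{eq:decouple}
\sum_w\E\big[1_{W(A)=w}\nrm{B_w(A)}_{\HS}^2\big]\le\sum_{|J|\le q}\ \sum_w\ \prod_{i\notin J}\pi(w^i)\ \E_{A'}\nrm{B_w(A')}_{\HS}^2 ,
\end{equation}
where $A'$ has the same distribution as $A$.

Fix $J$, the rows of $w$ indexed by $J$, and $A'$. The contractions are now fixed. The remaining sum is the expectation of $\nrm{B_w(A')}_{\HS}^2$ when the other rows of $w$ are generated from fresh Gaussian vectors $a_i$, $i\notin J$. We expose the inner products $\ip{a_i}{v_j}$ in the order $j=1,\dots,g$.

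Let $\sigma_j$ be the distance from $v_j$ to the span of $v_1,\dots,v_{j-1}$, so that $\prod_j\sigma_j\ge1$. Given the earlier inner products, the numbers $\ip{a_i}{v_j}$ for $i\notin J$ are independent Gaussians with standard deviation $\sigma_j$. For a fixed $z$, the $i$th inequality in the definition of fitting confines $\ip{a_i}{v_j}$ to an interval of length $11\delta$. It therefore holds with probability at most $\min\{1,5\delta/\sigma_j\}$. For $z$ to fit, it must hold for at least $m/2-q\ge m/4$ indices outside $J$. By a union bound, this has probability at most
\[
p_j:=2^m(5\delta/\sigma_j)^{m/4}.
\]
The $j$th projector is diagonal, so its conditional expectation is at most $p_jI$. Everything to its right is determined by the earlier inner products. Hence applying it multiplies the expected squared Hilbert--Schmidt norm by at most $p_j$, while the contractions do not increase that norm. The expectation is thus at most
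\[
D\prod_jp_j\le D\,2^{gm}(5\delta)^{gm/4}\le D\,2^{-6gm}.
\]

Each entry of $w$ takes at most $n^3$ values. So the number of choices for $J$ and the rows of $w$ indexed by $J$ is at most $2^mn^{3gq}\le2^{2gm}$. Substituting into~\eqref{eq:decouple} proves the lemma.
\end{proof}

\section{A family of hard linear programs}\label{sec:instance}

Set $b:=\lceil40\log n\rceil$. Let $d=Lb$ for an integer $L\ge2$, and assume
\begin{equation}\label{eq:d}
d\le\frac{n}{16\log n}\le\frac{m}{8\log n}.
\end{equation}
We divide the $d$ coordinates of $y$ into $L$ consecutive blocks of size $b$. An instance consists of three independent random objects:
\begin{itemize}
\item the Gaussian matrix $A$;
\item a uniform string $s\in\{-1,1\}^d$, with blocks $s^{(1)},\dots,s^{(L)}$;
\item uniformly random functions $h_0,\dots,h_{L-1}$ from the set of queries to $[m]^b$.
\end{itemize}
We call $A$ \emph{regular} if $\nrm A\le3\sqrt m$. The Gaussian tail bound $\Pr[\nrm A>\sqrt m+\sqrt d+t]\le e^{-t^2/2}$ (see~\cite{DS}) shows that $A$ is regular with probability at least $1-e^{-m/2}$.

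\subsection{The convex set and its oracle}

Let $\eta:=1/\lceil\sqrt d/\delta\rceil$ and $\phi_i(y,z):=\sqrt m\,z_i-\ip{a_i}{y}$. Define the parallelepiped
\[
K:=\big\{(y,z):\ |y_j-s_j|\le\eta/4\ \text{ for all } j\in[d],\quad|\phi_i(y,z)|\le\delta/2\ \text{ for all } i\in[m]\big\}.
\]
Its center is $x^*=(s,As/\sqrt m)$. If $A$ is regular, then $\nrm{\nabla\phi_i}\le\sqrt{10m}$, and every $(y,z)\in K$ has $\nrm z\le3\nrm y+\delta/2$. Together with $\delta/(2\sqrt d)\le\eta\le\delta$, this gives
\begin{equation}\label{eq:radii}
B(x^*,r)\subseteq K\subseteq B(0,R),\qquad r:=\frac{\delta}{8\sqrt m},\quad R:=4\sqrt d .
\end{equation}

Let $\bar y$ be $y$ rounded to the nearest point of $\eta\mathbb Z^d$, with a fixed rule for ties. Then $\nrm{y-\bar y}\le\delta/2$. We use the following terms for a query $x=(y,z)$.
\begin{itemize}
\item $x$ \emph{reaches level $t$} if $y\in[-2,2]^d$ and $\bar y$ agrees with $s$ on the first $t$ blocks.
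\item $x$ \emph{violates row $i$} if $|\phi_i(x)|>\delta$.
\item $x$ \emph{passes test $t$} if it violates none of the $b$ rows listed in $h_t(x)$.
\end{itemize}
The oracle $O$ answers $x$ by the first of the following rules that applies.
\begin{enumerate}
\item If $|y_j|>2$ for some $j$, return $\sgn(y_j)e_j$ for the first such $j$.
\item If $x$ reaches level $L$, assert $x\in K$ if this is true. Otherwise return the outer normal of the first constraint of $K$ that $x$ fails.
\item Let $t<L$ be the highest level that $x$ reaches. If $x$ fails test $t$, return $\sgn(\phi_i(x))\nabla\phi_i/\nrm{\nabla\phi_i}$ for the first violated row $i$ in $h_t(x)$.
\item Return $\sgn(y_j-s_j)e_j$ for the first $j$ in block $t+1$ with $\bar y_j\ne s_j$.
\end{enumerate}
In rule~4 we have $|y_j-s_j|\ge\eta/2$. So every returned vector is the outer normal of a constraint of $K$ that $x$ fails, and $O$ is a separation oracle.\footnote{For regular $A$, rules 1, 3 and 4 separate with slack, so their answers remain valid after rounding to $\mathcal O(\log n)$ bits per coordinate. The proof does not use the form of the answers in rule~2.} Once the instance is drawn, $O$ is a fixed function of the query.

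\subsection{Queries that make progress}

Let $1\le t\le L-1$. The \emph{truncated oracle} $O_t$ agrees with $O$ on queries that do not reach level $t$. On a query that reaches level $t$, it applies rule~3 with test $t$, and returns a dummy symbol if the query passes. Thus $O_t$ depends only on $A$, on $h_0,\dots,h_t$, and on the first $t$ blocks of $s$.

Say that $x$ \emph{guesses block $t+1$} if $\bar y_js_j>0$ for every $j$ in that block. Let $P_t$ be the set of queries that reach level $t$ and, in addition, pass test $t$ or guess block $t+1$. Let $\Pi_t$ be the projector onto $P_t$. A query outside $P_t$ either does not reach level $t$, or has highest level $t$ and fails test $t$. Therefore
\begin{equation}\label{eq:agree}
O(I-\Pi_t)=O_{t'}(I-\Pi_t)=O_t(I-\Pi_t)\qquad\text{for all } t'\ge t.
\end{equation}
For fixed $s$ and $h_0,\dots,h_{L-1}$, both $\Pi_t$ and $O_t(I-\Pi_t)$ have degree at most $b$. Indeed, they are block-diagonal in $x$, and the block for $x$ involves only the rows of one test.

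We call a query in $P_t$ \emph{good} if $z$ fits $\bar y$ and the query does not guess block $t+1$. The other queries in $P_t$ are \emph{bad}. This gives a decomposition $\Pi_t=\Pi_t^{\good}+\Pi_t^{\bad}$.

Let $Y_t$ be the set of $v\in\eta\mathbb Z^d\cap[-2,2]^d$ that agree with $s$ on the first $t$ blocks and have $v_js_j\le0$ for some $j$ in block $t+1$. Let $E_v$ project onto the queries with $\bar y=v$. Then
\begin{equation}\label{eq:good}
\Pi_t^{\good}=\sum_{v\in Y_t}F(v)\,E_v\,\Pi_t,\qquad|Y_t|\le(4/\eta+1)^d\le n^d\le2^{m/8}.
\end{equation}

The next lemma says that good queries at different levels involve independent products with $A$. The one after it says that a query whose $z$ does not fit is unlikely to pass a test.

\begin{lemma}\label{lem:volume}
If $1\le t_1<\dots<t_g\le L-1$ and $v_j\in Y_{t_j}$ for all $j$, then the Gram matrix of $v_1,\dots,v_g$ has determinant at least $1$.
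\end{lemma}

\begin{proof}
For $j<g$, choose a coord$ $inate $i_j$ in block $t_j+1$ at which $v_j$ and $s$ differ by at least~$1$. The vectors $v_g,\,v_1-v_g,\dots,\,v_{g-1}-v_g$ have the same Gram determinant as the original ones. Restrict them to the coordinates $1,i_1,\dots,i_{g-1}$.

The first coordinate of $v_g$ is $\pm1$. The vector $v_j-v_g$ vanishes on the first $t_j$ blocks, which contain $1,i_1,\dots,i_{j-1}$. Its entry at $i_j$ has absolute value at least $1$, because $v_g$ agrees with $s$ there. So the restricted matrix is triangular, with determinant at least $1$ in absolute value. The Cauchy--Binet formula gives the claim.
\end{proof}

\begin{lemma}\label{lem:violate}
Suppose $A$ is regular, $y\in[-2,2]^d$, and $z$ does not fit $\bar y$. Then $(y,z)$ violates at least $m/4$ rows.
\end{lemma}

\begin{proof}
Since $|\ip{a_i}{\bar y}|\le6\sqrt{md}$, all $w_i(\bar y)$ are finite. Hence $|\sqrt m\,z_i-\ip{a_i}{\bar y}|>4\delta$ for more than $m/2$ rows. Also $\nrm{A(y-\bar y)}^2\le9m\delta^2/4$, so $|\ip{a_i}{y-\bar y}|>3\delta$ for at most $m/4$ rows. Every row in the first set and not in the second is violated.
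\end{proof}

\section{The lower bound}

We will cut the algorithm into segments with at most
\[
Q:=\left\lfloor\frac{m}{8b\log n}\right\rfloor
\]
queries each. We show that a segment that starts with $S$ qubits advances by only about $S/m$ levels.

Group the randomness other than $A$ as $\xi_t:=(h_t,s^{(t+1)})$ for $0\le t\le L-1$. The operators $O_t$, $\Pi_t$, $\Pi_t^{\good}$ and $\Pi_t^{\bad}$ depend only on $A$ and $\xi_0,\dots,\xi_t$. A \emph{run at level $t$} is a product of at most $Q$ factors $O_t(I-\Pi_t)$, interleaved with isometries that do not depend on the instance. Every run is a contraction.

\subsection{Progress by chance}

We first bound the amplitude of bad queries, using the hybrid argument of~\cite{BBBV}.

\begin{lemma}\label{lem:chance}
Fix a regular $A$, fix $\xi_0,\dots,\xi_{t-1}$, and fix a vector $\psi$. If $V$ is a run at level $t$, then
\[
\E_{\xi_t}\nrm{\Pi_t^{\bad}V\psi}^2\le n^{-14}\nrm\psi^2 .
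\]
\end{lemma}

\begin{proof}
Let $U$ be the set of queries that reach level $t$ and in which $z$ does not fit $\bar y$. This set is fixed. Let $Z\subseteq U$ consist of the queries that nevertheless pass test $t$. A query is bad exactly if it lies in $Z$, or reaches level $t$ and guesses block $t+1$. By Lemma~\ref{lem:violate}, each query is bad with probability at most
\[
(3/4)^b+2^{-b}\le n^{-16}.
\]

Obtain $h_t'$ from $h_t$ by independently resampling its value at each $x\in Z$, conditioned on $x$ failing the test. For every $x\in U$, the value $h_t'(x)$ has this conditional distribution whether or not $x\in Z$. So $h_t'$ is independent of $(Z,s^{(t+1)})$, and hence of the set of bad queries. Consequently, every vector $\psi'$ with $\nrm{\psi'}\le\nrm\psi$ that is a function of $h_t'$ satisfies
\begin{equation}\label{eq:sparse}
\E\nrm{\Pi_t^{\bad}\psi'}^2\le n^{-16}\nrm\psi^2 .
\end{equation}

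Let $O_t'$ be the truncated oracle defined with $h_t'$. Let $\Pi_t'$ project onto the queries that reach level $t$ and pass the test given by $h_t'$. Put $X:=O_t(I-\Pi_t)$ and $X':=O_t'(I-\Pi_t')$. Then $X'$ is a function of $h_t'$ alone, and $X-X'=(X-X')\Pi_t^{\bad}$.

Let $V'$ be $V$ with every $X$ replaced by $X'$. Make these replacements one at a time, starting from the earliest query. This bounds $\nrm{(V-V')\psi}$ by a sum of at most $Q$ terms $2\nrm{\Pi_t^{\bad}\psi'}$, each with $\psi'$ as in~\eqref{eq:sparse}. We apply~\eqref{eq:sparse} to these terms and once more to $V'\psi$, and obtain
\[
\big(\E\nrm{\Pi_t^{\bad}V\psi}^2\big)^{1/2}\le(2Q+1)\,n^{-8}\nrm\psi\le n^{-7}\nrm\psi .\qedhere
\]
\end{proof}

\subsection{Progress within one segment}

We can now prove the main lemma. Note that the initial state may depend on $A$ in an arbitrary way.

\begin{lemma}\label{lem:segment}
Let $u\ge0$ and $k\ge\max\{1,S/m\}$ be integers with $u+k\le L-1$. Let $\mathcal U(O)$ be the isometry performed by a segment that starts on $S$ qubits and makes at most $Q$ queries. Let $\psi$ be a unit vector on these qubits and a reference system, depending only on $A$ and $\xi_0,\dots,\xi_u$. Then
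\[
\E\Big[1_{A\text{ regular}}\,\big\lVert\big(\mathcal U(O)-\mathcal U(O_{u+k})\big)\psi\big\rVert\Big]\le n^{-2}.
\]
\end{lemma}

\begin{proof}
We expand both isometries into branches, using a counter $t$ that starts at $u+1$. Just before a query, insert $I=(I-\Pi_t)+\Pi_t$. In the first branch, apply the oracle and move on to the next query. In the second, increase $t$ by one and repeat the insertion before the same query. A branch is \emph{complete} once $\Pi_{u+k}$ has been applied, and we do not expand it further.

By~\eqref{eq:agree}, the branches that never become complete are identical for $O$ and $O_{u+k}$, so they cancel. A complete branch is specified by the $k$ query times at which the counter increases, so there are at most $Q^k$ of them. For either oracle, a complete branch is an isometry applied after the operator
\[
B=\Pi_{u+k}V_{u+k}\cdots\Pi_{u+2}V_{u+2}\,\Pi_{u+1}V_{u+1},
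\]
where $V_t$ is a (possibly empty) run at level $t$. Therefore
\begin{equation}\label{eq:branches}
\big\lVert\big(\mathcal U(O)-\mathcal U(O_{u+k})\big)\psi\big\rVert\le2\sum_B\nrm{B\psi}.
\end{equation}
Fix $B$. Split each of its $k$ displayed projectors into its good and bad parts. This gives $2^k$ terms, which we bound in two cases.

\emph{Case 1: at least $k/2$ projectors are bad.} Fix a regular $A$ and expose $\xi_0,\xi_1,\dots$ in order. The vector to which $V_t$ is applied does not depend on $\xi_t$. By Lemma~\ref{lem:chance}, each factor $\Pi_t^{\bad}V_t$ multiplies the expected squared norm by at most $n^{-14}$. The other factors are contractions. So the term has expected norm at most $n^{-7k/2}$.

\emph{Case 2: more than $k/2$ projectors are good.} This time we fix $\xi_0,\dots,\xi_{L-1}$ and average over $A$, dropping the requirement that $A$ is regular. Substitute $\Pi_t^{\bad}=\Pi_t-\Pi_t^{\good}$ for each bad projector. This gives at most $2^k$ signed products. In each of them, some number $g>k/2$ of the displayed projectors are good, and the rest are of the form $\Pi_t$.

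Expand the good projectors of one such product using~\eqref{eq:good}. We get at most $2^{gm/8}$ operators of the form
\[
B'=C_g\,F(v_g)\,C_{g-1}\cdots F(v_1)\,C_0 .
\]
Here the $v_j$ do not depend on $A$, and their Gram determinant is at least $1$ by Lemma~\ref{lem:volume}. The $C_j$ are contractions. By~\eqref{eq:d} and the choice of $Q$, their degrees sum to at most
\[
(Q+k)b\le Qb+d\le\frac{m}{4\log n}.
\]
Thus Lemma~\ref{lem:products} applies with $D=2^S$. However $\psi$ depends on $A$, we have $\nrm{B'\psi}\le\nrm{B'}_{\HS}$, and so $\E\nrm{B'\psi}\le2^{S/2-2gm}$. Since $S\le km$ and $g>k/2$, each signed product contributes at most
\[
2^{gm/8}\cdot2^{km/2-2gm}\le2^{-km/4}.
\]
So the term has expected norm at most $2^k\,2^{-km/4}$.

Combining the two cases with~\eqref{eq:branches}, and using $4Q\le n$, we bound the expectation in the lemma by
\[
2Q^k\Big(2^kn^{-7k/2}+4^k2^{-km/4}\Big)\le2n^{-5k/2}+2\big(n2^{-m/4}\big)^k\le n^{-2}.\qedhere
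\]
\end{proof}

\subsection{Putting the segments together}

We first show that even one bit of information about $K$ is expensive.

\begin{lemma}\label{lem:bit}
Suppose a quantum algorithm outputs $s_d$ with probability at least $2/3$ on every instance of Section~\ref{sec:instance} with $A$ regular. Then its cumulative memory $M$ is $\Omega(dn^2/\log^3n)$.
\end{lemma}

\begin{proof}
Divide the queries into consecutive windows of $Q':=\lfloor Q/2\rfloor$ queries, with possibly one incomplete window at the end. In each complete window, cut the computation just before a query with the smallest $S_j$. This produces segments $0,1,\dots,N$, each with at most $Q$ queries. Segment $0$ includes the preparation of the initial state, so it starts on no qubits. If segment $i\ge1$ starts on $S^{(i)}$ qubits, then $\sum_{i\ge1}S^{(i)}\le M/Q'$.

Put $k_0:=1$ and $k_i:=\lceil S^{(i)}/m\rceil$ for $i\ge1$. Since $S^{(i)}\ge n\ge m$, we have $k_i\le2S^{(i)}/m$. Let $u_i:=k_0+\dots+k_i$. We claim that $u_N\ge L$.

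Suppose instead that $u_N\le L-1$. Replace the oracle in segment $i$ by $O_{u_i}$, for $i=0,1,\dots,N$ in turn. At the $i$th replacement, the state entering the segment depends only on $A$ and $\xi_0,\dots,\xi_{u_{i-1}}$, where $u_{-1}:=0$. So Lemma~\ref{lem:segment} applies. The later segments are isometries and preserve the error. As there are at most $L\le n$ segments, the final state changes by at most $1/n$ in expectation, on the event that $A$ is regular.

After all the replacements, the computation is independent of $s^{(L)}$, and it outputs $s_d$ with probability at most $1/2$. Hence
\[
\tfrac23\Pr[A\text{ regular}]\le\tfrac12\Pr[A\text{ regular}]+\tfrac1n,
\]
which is false for large $n$. This proves the claim.

It follows that $L\le1+2M/(mQ')$. Since $L=d/b\ge2$ and $Q'=\Omega(n/\log^2n)$, we get $M\ge(L-1)mQ'/2=\Omega(dn^2/\log^3n)$.
\end{proof}

Choosing $d$ according to $\kappa$ gives our main result.

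\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $n,\kappa\ge C$, every quantum algorithm for the feasibility problem in dimension $n$ with ratio $\kappa$ satisfies
\[
ST\ \ge\ \sum_{j=1}^TS_j\ \ge\ \frac1C\,\min\left\{\frac{n\kappa^2}{\log^3n},\ \frac{n^3}{\log^4n}\right\}.
\]
\end{theorem}

\begin{proof}
By rescaling, only the ratio $R/r$ matters. Let $d$ be the largest multiple of $b$ with
\[
d\le\min\left\{\frac{\delta^2\kappa^2}{1024\,n},\ \frac{n}{16\log n}\right\}.
\]
Suppose first that $d\ge2b$. Then $d$ is at least half of this minimum. By~\eqref{eq:radii}, the instances with regular $A$ have ratio $32\sqrt{dm}/\delta\le\kappa$. The $d$th coordinate of any point of $K$ has sign $s_d$, so Lemma~\ref{lem:bit} gives the bound.

If $d<2b$, then $\kappa^2=\mathcal O(n\log n)$. Let $n':=\min\{n,\lfloor\kappa^2/100\rfloor\}$. Take the instances of Theorem~\ref{thm:old} in dimension $n'$, and form their product with the ball $B(0,1/3)\subseteq\R^{n-n'}$. The resulting sets have ratio at most $6\sqrt{n'}+1\le\kappa$, and a separation query to the product can be answered with $\mathcal O(1)$ queries to the first factor. Thus $T=\Omega(n')$, and $\sum_jS_j\ge nT=\Omega(n\kappa^2/\log n)$.
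\end{proof}

\section{Consequences}\label{sec:cons}

Theorem~\ref{thm:main} is matched by the two classical methods from the introduction. We recall why.

\paragraph{The relaxation method.}
Start at $x=0$, and replace $x$ by $x-rg$ whenever the oracle returns a vector $g$. If $B(x^*,r)\subseteq K$, then $\ip{g}{x-x^*}\ge r$, so each step decreases $\nrm{x-x^*}^2$ by at least $r^2$. Rounding each iterate to accuracy $r^2/(10R)$ loses less than half of this decrease. Hence $\mathcal O(\kappa^2)$ queries and $\Ot(n)$ bits suffice.

\paragraph{Cutting planes.}
The methods of~\cite{Vai,LSW} make $\mathcal O(n\log(n\kappa))$ queries. Storing all queries and answers takes $\Ot(n^2)$ bits.

\begin{corollary}
For the feasibility problem, the least possible value of $ST$ is $\widetilde\Theta(\min\{n\kappa^2,n^3\})$, for deterministic, randomized and quantum algorithms alike. The same holds for cumulative memory. Moreover:
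\begin{itemize}
\item if $\kappa\le n$, the quantum query complexity with $\Ot(n)$ qubits is $\widetilde\Theta(\kappa^2)$;
\item if $\kappa\ge n$, every quantum algorithm with $\Ot(n)$ queries uses $\Omt(n^2)$ qubits.
\end{itemize}
\end{corollary}

Without a memory restriction, gradient descent is no longer query-optimal once $\kappa$ is polynomially larger than $\sqrt n$. The first item says that with near-linear memory it stays optimal up to $\kappa=n$, even against quantum algorithms.

\paragraph{Optimization and validity.}
Consider the weak oracles $\mathrm{OPT}_{\varepsilon,1/3}(K)$ and $\mathrm{VAL}_{\varepsilon,1/3}(K)$ as defined in~\cite{AGGW}, for the sets of Section~\ref{sec:instance} and $\varepsilon\le r$. Since $K$ contains an $\varepsilon$-ball, an optimization query must return a point within distance $\varepsilon$ of $K$. The $d$th coordinate of that point has sign $s_d$. Similarly, a validity query with direction $e_d$ and threshold $0$ has exactly one correct answer, and that answer determines $s_d$. So Lemma~\ref{lem:bit} applies to both.

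\begin{corollary}
Let $\kappa\ge C\sqrt{n\log n}$ for a sufficiently large constant $C$. The bound of Theorem~\ref{thm:main} holds for every quantum algorithm that implements a weak optimization or validity oracle with accuracy $\varepsilon\le r$ from separation queries, without being given an interior point.
\end{corollary}

\section{Discussion and future work}

We have determined the optimal product of memory and queries for feasibility. The following questions remain open.
\begin{itemize}
\item Is quadratic memory also necessary for $\Ot(n)$ quantum queries when an interior point is known? This is the setting of the membership algorithms of~\cite{AGGW,CCLW}, and our proof does not cover it. Our oracle can check few equations because it may reject every query below level $L$. Near a known interior point it would have to accept queries, and so verify all the equations.
\item What is the full tradeoff curve? At $\kappa=n$, our bound is attained at $S=\Ot(n)$ and at $S=\Ot(n^2)$. We do not know whether it is attained in between. For $\kappa\gg n$, the classical results~\cite{Bla,YB} suggest that small memory may cost far more than $n^2$ queries.
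\item Does feasibility require substantially more than $n^2$ quantum gates? Our theorem counts the qubits that must be kept, and it does not bound how often they must be acted on.
\end{itemize}

\end{document}
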